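# A short proof of the excess risk bound for the mDR-learner, with a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mDR-learner of Pryce, Diaz-Ordaz, Keogh and Vansteelandt estimates conditional average treatment effects when outcomes are missing at random. Its main guarantee is an excess risk bound in which outcome regression errors are always multiplied by propensity score or missingness errors. We obtain this product structure without computing a second derivative in the nuisance functions. The bias of the pseudo-outcome is linear in the outcome regression error, so rescaling that error turns the assumed quadratic bound into a product bound. The inequality as originally printed is false, and we prove a corrected form with the same $L_2$ rates and the same probability. A binary covariate example shows that none of our amendments can be omitted.

## 1 Introduction

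The conditional average treatment effect (CATE), $\mathbb E[Y(1)-Y(0)\mid X=x]$, describes how the benefit of a binary treatment depends on baseline characteristics $X$. It is often estimated by fitting nuisance functions, combining them into a pseudo-outcome, and regressing that pseudo-outcome on $X$. Pryce et al. (2024) adapted this strategy to missing at random (MAR) outcomes, giving the mDR-learner. Their Theorem 1 bounds its excess risk by the second stage rate plus six products of nuisance rates.

Their proof checks orthogonality one nuisance function at a time, computes a $4\times4$ Hessian, bounds its entries separately and combines three Taylor expansions. The proof below uses one conditional expectation, the expansion of a square, one scalar Taylor expansion and a rescaling.

We do not prove the printed inequality verbatim, because it is false. We make three amendments:

1. We restore an omitted product, between the missingness error and the untreated outcome error.
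2. We replace the six printed coefficients by $\beta_2^2/4$, where $\beta_2$ is the smoothness constant in the theorem's own hypotheses.
3. We take the nuisance class, which the original leaves unspecified, to be closed under shrinking the outcome regressions towards the truth.

After reviewing earlier bounds (Section 2), we state the result (Section 3) and prove it (Section 4). We include a version with explicit constants that needs neither smoothness nor closure. We then show that each amendment is needed (Section 5) and discuss the scope of the argument (Section 6).

## 2 Background

### 2.1 Setting

An observation is $O=(Z,A,C,CY)$. Here $Z$ contains the baseline covariates, $X\subseteq Z$, $A$ is a binary treatment, and $C$ indicates that the outcome $Y$ is observed. A nuisance value is $g=(\pi,G,\mu^0,\mu^1)$, with $0<\pi<1$ and $0<G\le1$. The true value $g_0$ satisfies these positivity conditions and has components

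$$\pi_0=P(A=1\mid Z),\qquad G_0=P(C=1\mid A,Z),\qquad \mu_0^a=\mathbb E[Y\mid A=a,C=1,Z].$$

Put $p_g^1=\pi(Z)G(1,Z)$ and $p_g^0=\{1-\pi(Z)\}G(0,Z)$, so that $p_0^a:=p_{g_0}^a=P(A=a,C=1\mid Z)$. The mDR-learner's pseudo-outcome is

$$\phi(g)=\phi^1(g)-\phi^0(g),\qquad \phi^a(g)=\mu^a+\frac{\mathbb 1\{A=a\}\,C}{p_g^a}\,(Y-\mu^a),$$

and its risk is $L(\theta,g)=\mathbb E[\{\phi(g)-\theta(X)\}^2]$. Under consistency, no unmeasured confounding and MAR, $\mathbb E[\phi(g_0)\mid X]$ is the CATE.

Expectations and norms are taken over a new observation, with fitted functions held fixed. Targets, outcome regressions and pseudo-outcomes are square integrable throughout.

### 2.2 Bounding the excess risk - No missing outcome data

Foster and Syrgkanis (2023) gave a general excess risk theorem for orthogonal losses. In the norm used here, its remainder has order $\|\hat g-g_0\|_2^4$, so an accurate propensity score cannot compensate for a poor outcome regression. Morzywołek et al. (2023) refined that approach for weighted CATE learners.

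A second approach computes the conditional bias of the pseudo-outcome. Its product form is a classical property of the augmented inverse probability weighting of Robins et al. (1994); see Rotnitzky et al. (2021). Kennedy (2023) used it for the DR-learner with a stable second stage regression. Lan and Syrgkanis (2024) used it for model aggregation under squared loss, with either $L_4$ nuisance rates or a norm comparison on the target class. Identities (3) and (5) below, and the Hölder argument for part (b) of our theorem, are adaptations of these ideas.

### 2.3 Bounding the excess risk - With missing outcome data

Pryce et al. follow the first approach (Appendices E and F of their arXiv version, to which we refer throughout). Rodriguez et al. (2026) use the same framework for trial generalization, where their bound pairs both outcome regressions with the selection model.

Write $R$ for the second stage rate, and $r_\pi,r_G,r_0,r_1$ for the $L_2$ rates of $\hat\pi,\hat G,\hat\mu^0,\hat\mu^1$. For positive $\delta_1,\dots,\delta_6$ with sum $\delta<1$, Pryce et al. assert that, with probability at least $1-\delta$,

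$$L(\hat\theta,g_0)-L(\theta^*,g_0)\le\frac{2}{1-\delta}\Big(R+\sum_{j=1}^6\frac{\beta_{2,j}}{\delta_j}\,T_j^2\Big),\tag{1}$$

where

$$(T_1,\dots,T_6)=(r_\pi^2,\ r_\pi r_1,\ r_\pi r_0,\ r_\pi r_G,\ r_Gr_1,\ r_G^2).$$

Each $\beta_{2,j}$ is the $L_2$ norm of an explicit ratio. Its numerator is bounded in absolute value by $1$ or by $|Y-\hat\mu^A|$, and its denominator is a product of at most four factors from $\hat\pi$, $1-\hat\pi$ and $\hat G$.

The derivation of (1) drops the $(G,\mu^0)$ entry of the Hessian. It also bounds $L_4$ and $L_8$ norms by $L_2$ norms, which is the wrong direction on a probability space. Finally, its use of the AM-GM inequality omits the squares on the coefficients.

## 3 Corrected excess risk bound - Overview

Let $\theta^*$ minimize $L(\cdot,g_0)$ over the target class. Let $\hat\Theta$ contain $\theta^*$ and every possible $\hat\theta$, and let $\mathcal G$ contain $g_0$ and every possible $\hat g$. Write

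$$\mathcal E(g)=L(\hat\theta,g)-L(\theta^*,g),$$

so that the excess risk is $\mathcal E(g_0)$.

**Definition 1** (Rates). The rates are nonnegative quantities for which the five inequalities

$$\mathcal E(\hat g)\le R,\qquad\|\hat\pi-\pi_0\|_2\le r_\pi,\qquad\|\hat G-G_0\|_2\le r_G,\qquad\|\hat\mu^a-\mu_0^a\|_2\le r_a\quad(a=0,1)$$

have failure probabilities summing to at most $\delta\in(0,1)$. We set

$$u=(r_\pi^2+r_G^2)^{1/2},\qquad v=(r_0^2+r_1^2)^{1/2}.$$

**Definition 2** (Shrinkage). Write $\mu=(\mu^0,\mu^1)$. The class $\mathcal G$ is *closed under shrinkage* if

$$g^{(t)}:=\big(\pi,\ G,\ \mu_0+t(\mu-\mu_0)\big)\in\mathcal G\qquad\text{for all }g\in\mathcal G,\ t\in(0,1].$$

This holds, for example, for the product of any class of pairs $(\pi,G)$ with a convex class of outcome regressions.

**Notation.** $D_\theta$ and $D_g$ denote directional derivatives. The quantity $\|g-g_0\|_2^2$ is the sum of the squared $L_2$ norms of the four components.

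The following are the four assumptions of Pryce et al. They are imposed for all $h=\theta-\theta^*$ with $\theta\in\hat\Theta$, all $g\in\mathcal G$, and all $\bar g$ on a segment from $g_0$ to a point of $\mathcal G$.

**Assumption 1** (Orthogonality). $D_gD_\theta L(\theta^*,g_0)[h,g-g_0]=0$.

**Assumption 2** (First order optimality). $D_\theta L(\theta^*,g_0)[h]\ge0$.

**Assumption 3** (Strong convexity). $D_\theta^2L(\cdot,g)[h,h]\ge\lambda\|h\|_2^2-\kappa\|g-g_0\|_2^4$.

**Assumption 4** (Smoothness).

- (a) $D_\theta^2L(\cdot,g_0)[h,h]\le\beta_1\|h\|_2^2$.
- (b) $\big|D_g^2D_\theta L(\theta^*,\bar g)[h,g-g_0,g-g_0]\big|\le\beta_2\|h\|_2\,\|g-g_0\|_2^2$.

**Theorem 1.** *With probability at least $1-\delta$,*

$$L(\hat\theta,g_0)-L(\theta^*,g_0)\le\frac1{1-\delta}\Big(R+\frac{B^2}{\delta}\Big)\tag{2}$$

*in each of the following cases.*

**(a)** *Assumptions 1 to 4 hold, $\mathcal G$ is closed under shrinkage, and*

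$$B^2=\frac{\beta_2^2}{4}\,u^2(u^2+v^2).$$

*In particular, (1) holds with $T_5=r_G(r_0^2+r_1^2)^{1/2}$ and with every $\beta_{2,j}$ replaced by $\beta_2^2/4$.*

**(b)** *Assumption 2 holds, $p_{\hat g}^0,p_{\hat g}^1\ge\epsilon>0$, $\|\theta-\theta^*\|_\infty\le K\|\theta-\theta^*\|_2$ on $\hat\Theta$, and*

$$B=\frac K\epsilon\,(r_\pi+r_G)(r_0+r_1).$$

*If the nuisance rates in Definition 1 hold in $L_4$, the norm comparison can be dropped and $K$ replaced by $1$.*

Part (a) is the corrected theorem of Pryce et al. It retains their rate robustness conclusion, since the outcome rate $v$ enters only through $uv$. Part (b) is a supplement that does not assume 4(b), and it also removes the terms $r_\pi^4$, $r_\pi^2r_G^2$ and $r_G^4$.

## 4 Corrected excess risk bound - Proofs

### 4.1 Two identities

Since $\mathbb E[\mathbb 1\{A=a\}C(Y-\mu^a)\mid Z]=p_0^a(\mu_0^a-\mu^a)$, the conditional bias of the pseudo-outcome is

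$$b_g:=\mathbb E[\phi(g)-\phi(g_0)\mid Z]=\Big(1-\frac{p_0^1}{p_g^1}\Big)(\mu^1-\mu_0^1)-\Big(1-\frac{p_0^0}{p_g^0}\Big)(\mu^0-\mu_0^0).\tag{3}$$

Expanding the square in $L$ gives

$$L(\theta^*+h,g)-L(\theta^*,g)=\|h\|_2^2-2\,\mathbb E[\{\phi(g)-\theta^*\}h].\tag{4}$$

The term linear in $h$ is $D_\theta L(\theta^*,g)[h]$. As $h$ is a function of $Z$, it equals $D_\theta L(\theta^*,g_0)[h]-2\,\mathbb E[b_gh]$.

### 4.2 Theorem 1 proof

We work on the event where all five inequalities of Definition 1 hold, which has probability at least $1-\delta$. Let $h=\hat\theta-\theta^*$. By (4) and Assumption 2,

$$\|h\|_2^2\le\mathcal E(g_0)=\mathcal E(\hat g)+2\,\mathbb E[b_{\hat g}h].\tag{5}$$

It suffices to show that

$$|\mathbb E[b_{\hat g}h]|\le B\|h\|_2.\tag{6}$$

Indeed, (5) and (6) give $\mathcal E(g_0)\le R+2B\sqrt{\mathcal E(g_0)}\le R+B^2/\delta+\delta\,\mathcal E(g_0)$, which rearranges to (2).

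**Proof (a).** For $g\in\mathcal G$, let $f(s)=D_\theta L(\theta^*,g_0+s(g-g_0))[h]$ on $[0,1]$. Then $f(1)-f(0)=-2\,\mathbb E[b_gh]$. Assumption 1 gives $f'(0)=0$ and Assumption 4(b) bounds $|f''|$, so Taylor's theorem yields

$$|\mathbb E[b_gh]|\le\frac{\beta_2}4\,\|h\|_2\,\|g-g_0\|_2^2.\tag{7}$$

Apply this to $g=\hat g^{(t)}$. By (3), $b_{\hat g^{(t)}}=t\,b_{\hat g}$, and therefore

$$|\mathbb E[b_{\hat g}h]|\le\frac{\beta_2}4\,\|h\|_2\,\frac{u^2+t^2v^2}{t}\qquad\text{for all }t\in(0,1].$$

If $u>0$, take $t=u/\sqrt{u^2+v^2}$. Then $tv\le u$, so the last fraction is at most $2u\sqrt{u^2+v^2}$. If $u=0$, let $t\downarrow0$. In both cases (6) follows.

To obtain the form (1) with the amended $T_5$, use $1/\delta\le1/\delta_j$ and

$$u^2(u^2+v^2)=T_1^2+T_2^2+T_3^2+2T_4^2+T_5^2+T_6^2\le2\sum_{j=1}^6T_j^2.\qquad\blacksquare$$

**Proof (b).** Since $\hat G\le1$,

$$|p_{\hat g}^a-p_0^a|\le|\hat\pi-\pi_0|+P(A=a\mid Z)\,|\hat G-G_0|(a,Z)\le|\hat\pi-\pi_0|+\mathbb E\big[|\hat G-G_0|\mid Z\big].$$

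If the rates hold in $L_k$, Jensen's inequality gives $\|p_{\hat g}^a-p_0^a\|_k\le r_\pi+r_G$. Hölder's inequality applied to (3) then gives

$$|\mathbb E[b_{\hat g}h]|\le\epsilon^{-1}(r_\pi+r_G)(r_0+r_1)\,\|h\|_m$$

for $(k,m)=(2,\infty)$ and for $(k,m)=(4,2)$. These are the two cases of (6). $\blacksquare$

### 4.3 Notes on the assumptions

The proof is complete, but the same identities also replace the original verification of Assumptions 1, 2, 3 and 4(a).

**Assumption 1** always holds. Let $g_s=g_0+s(g-g_0)$. By (3), $b_{g_s}/s\to0$ pointwise as $s\downarrow0$. Since $p_{g_s}^a\ge(1-s)^2p_0^a$, we have $|b_{g_s}/s|\le3\sum_a|\mu^a-\mu_0^a|$ for $s\le1/2$. Dominated convergence gives $\mathbb E[b_{g_s}h]/s\to0$.

**Assumption 2** holds with equality when $\theta^*=\mathbb E[\phi(g_0)\mid X]$, by (4). It also holds when $\theta^*$ minimizes $L(\cdot,g_0)$ over a convex class containing $\hat\Theta$, by differentiating along a segment.

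**Assumptions 3 and 4(a)** always hold with $\lambda=\beta_1=2$ and $\kappa=0$, by (4).

**Assumption 4(b)** is a real restriction. Pryce et al. use it in a termwise form, which bounds its left side by $4\|h\|_2\sum_j\beta_{2,j}T_j$ along the segment from $g_0$ to $\hat g$. Whenever that estimate holds, the Taylor step above gives (6) with $B=\sum_j\beta_{2,j}T_j$, without any closure condition. By Cauchy-Schwarz, $B^2/\delta\le\sum_j\beta_{2,j}^2T_j^2/\delta_j$. We thus also recover (1) with its original six terms, the omitted squares restored and the factor $2$ removed.

## 5 Counterexamples

### 5.1 Set up

Let $X=Z\sim\text{Bernoulli}(q)$, let $A$ and $C$ be fair coins, and let $Y=Y(0)=Y(1)\sim N(0,1)$, with $Z,A,C,Y$ independent. Take all functions of $Z$ as targets. Then $\theta^*=0$, and Assumptions 1, 2, 3 and 4(a) hold by Section 4.3.

For $(x,y)\in[0,\frac12]\times[0,1]$, define

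$$g_{x,y}=(\pi,G,\mu^0,\mu^1)=\big(\tfrac12,\ \tfrac12+xZ,\ yZ,\ 0\big),\qquad\|g_{x,y}-g_0\|_2^2=q(x^2+y^2).$$

By (3), $b_{g_{x,y}}=-w(x,y)Z$ with $w(x,y)=2xy/(1+2x)$. Hence $D_\theta L(\theta^*,g_{x,y})[h]=2q\,h(1)\,w(x,y)$.

On the rectangle, $|w_{xx}|\le8$, $|w_{xy}|\le2$ and $w_{yy}=0$. Also $q|h(1)|\le\sqrt q\,\|h\|_2$. For $g=g_{x,y}$ and any $\bar g$ in the rectangle, the left side of Assumption 4(b) is therefore at most

$$\sqrt q\,(16x^2+8xy)\,\|h\|_2.\tag{8}$$

Fix $\eta\in(0,\frac12]$ and take $\hat g=g_{\eta,1}$. Let $\hat\theta=b_{\hat g}$, which minimizes $L(\cdot,\hat g)$. Definition 1 holds with probability one for

$$R=r_\pi=r_1=0,\qquad r_G^2=q\eta^2,\qquad r_0^2=q,$$

while

$$\mathcal E(g_0)=\frac{4q\eta^2}{(1+2\eta)^2}\ge q\eta^2.$$

Each printed coefficient satisfies $\beta_{2,j}\le16\sqrt2$, because $\hat\pi$, $1-\hat\pi$ and $\hat G$ are at least $\frac12$ and $\|Y-\hat\mu^A\|_2\le\sqrt2$. We hold $\delta_1,\dots,\delta_6$ fixed.

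### 5.2 Findings

**Example 1: the omitted product is needed.** Let $q=1$ and let $\mathcal G$ be the whole rectangle, which is closed under shrinkage. By (8), Assumption 4(b) holds with $\beta_2=20$. Only $T_6$ is nonzero in (1), so its right side is $O(\eta^4)$ as $\eta\to0$, whether the coefficients are $\beta_{2,j}$ or $\beta_2^2/4$. The left side is at least $\eta^2$.

For instance, take $\eta=0.01$ and every $\delta_j=1/12$. The printed bound is below $1.1\times10^{-5}$, but the excess risk is $1/2601>3.8\times10^{-4}$.

**Example 2: the coefficients must change.** Keep the rectangle, put $\eta=\sqrt q$ with $q\le\frac14$, and let $q\to0$. Assumption 4(b) holds with $\beta_2=20/\sqrt q$. The excess risk is at least $q^2$. After restoring the omitted product, the nonzero terms are $T_5^2=q^3$ and $T_6^2=q^4$. So (1) still fails with the coefficients $\beta_{2,j}$, with their squares, or with any coefficients that stay bounded.

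**Example 3: the closure condition cannot be dropped.** Take $\eta=\sqrt q$ as before, but let $\mathcal G$ be the segment $\{g_{\eta y,y}:0\le y\le1\}$. Now (8) equals $qy^2(16\sqrt q+8)\|h\|_2$, so Assumption 4(b) holds with $\beta_2=16$. Without the closure condition, Theorem 1(a) would bound an excess risk of at least $q^2$ by $O(q^3)$.

In Examples 1 and 2, $B^2$ from Theorem 1(a) has order $\eta^2$ and $q^2$ respectively, so the corrected bound is attained up to a constant.

The violations do not depend on exact minimization in the second stage. If $\hat\theta$ averages the pseudo-outcomes within each level of $Z$, then $\hat\theta\to b_{\hat g}$ as the sample grows, and one may take $R\to0$ at any fixed confidence level.

## 6 Discussion

The product structure in Theorem 1(a) comes from the identity $b_{g^{(t)}}=t\,b_g$. Taking $t=1$ requires no closure and gives $B^2=\beta_2^2(u^2+v^2)^2/16$, a remainder of the type obtained by Foster and Syrgkanis. Choosing $t$ to balance the two errors removes the term $v^4$, which is the work done by the Hessian calculation in the original proof. Improving an inequality by rescaling is a standard device in analysis (see Tao, 2007), although we are not aware of its earlier use for this purpose.

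Like the original theorem, our result concerns a single fitted nuisance value and takes the second stage rate $R$ as an input. Sample splitting matters when establishing that rate for a particular regression method, but plays no further part in the proof. For rich function classes, Assumption 4(b) may fail in $L_2$, and the $L_4$ form of Theorem 1(b) is then the appropriate statement.

## References

Foster, D. J. and Syrgkanis, V. (2023). Orthogonal statistical learning. *Annals of Statistics* 51, 879–908.

Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electronic Journal of Statistics* 17, 3008–3049.

Lan, H. and Syrgkanis, V. (2024). Causal Q-aggregation for CATE model selection. *AISTATS*. arXiv:2310.16945.

Morzywołek, P., Decruyenaere, J. and Vansteelandt, S. (2023). On weighted orthogonal learners for heterogeneous treatment effects. arXiv:2303.12687.

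Pryce, M., Diaz-Ordaz, K., Keogh, R. H. and Vansteelandt, S. (2024). Causal machine learning for heterogeneous treatment effects in the presence of missing outcome data. arXiv:2412.19711.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89, 846–866.

Rodriguez, V., Lehmann, B. and Diaz-Ordaz, K. (2026). DR-learners for generalizing CATEs from a randomized controlled trial. arXiv:2610.25405.

Rotnitzky, A., Smucler, E. and Robins, J. M. (2021). Characterization of parameters with a mixed bias property. *Biometrika* 108, 231–238.

Tao, T. (2007). Amplification, arbitrage, and the tensor power trick. Blog post, *What's new*.
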